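\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\bits}{\{0,1\}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\df}{\mathrm{df}}

\title{Rigidity of Contradiction Graphs under Homomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contradiction graph $G_m(H)$ records which realizable length-$m$ samples of a binary concept class $H$ disagree with one another. Campbell, Ibaibarriaga, and Reyzin proved that isomorphisms of these graphs preserve the predicate $\VC(H)\ge m$ and, up to relabeling, the realizable samples themselves. We show that for every infinite class, and every sufficiently large finite class, a \emph{homomorphism in one direction} already carries this information.

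First, if $G_m(H)$ has a homomorphism to $G_m(K)$, $\VC(H)\ge m$, and $|H|\ge3^{m+1}$, then $\VC(K)\ge m$. The size condition is optimal up to a factor $O(\sqrt m)$. Second, if $|H|\ge 2^{75m^32^m}$, then every homomorphism from $G_m(H)$ to $G_m(K)$ is induced by a signed map between the domains. A doubly exponential threshold is necessary here. As an application, for each $m\ge3$ we exhibit one finite graph whose presence as a subgraph characterizes $\VC\ge m$ among infinite classes. Finally, homomorphisms between graphs of different orders still preserve infinite VC dimension, and the dimension guaranteed by order $m$ is then exactly $\lfloor m/2\rfloor$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two labeled samples contradict each other if they give different labels to the same point. For a class $H\subseteq\bits^X$, this relation turns the realizable samples of length $m$ into the \emph{contradiction graph} $G_m(H)$. Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY} characterized approximate and pure private learnability by the clique and fractional clique numbers of these graphs, and asked whether the graphs also detect finite VC dimension. Campbell, Ibaibarriaga, and Reyzin~\cite[Theorem~4.6]{CIR} answered this by proving
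\begin{equation}\label{eq:cir}
G_m(H)\cong G_m(K)\ \text{ and }\ \VC(H)\ge m
\qquad\Longrightarrow\qquad \VC(K)\ge m.
\end{equation}

The characterizations of private learning use much less than the isomorphism type. Both clique numbers are monotone under graph homomorphisms, that is, under maps that send edges to edges. Such a map may identify vertices, turn non-edges into edges, and miss most of its target. The certificate behind~\eqref{eq:cir}, on the other hand, constrains the non-neighbors of every vertex of the graph. This suggests a stronger form of the question of Alon et al. We write $G\to G'$ when a homomorphism exists.

\begin{problem}\label{prob:one}
Does~\eqref{eq:cir} remain true under the weaker assumption $G_m(H)\to G_m(K)$?
\end{problem}

There are small counterexamples. The graph $G_m(\bits^{m+1})$ is $2^m$-colorable, so it maps to the order-$m$ graph of thresholds, a class of VC dimension one. Our first result is that \emph{all} counterexamples are small. The answer is yes whenever $|H|\ge3^{m+1}$, and also whenever $\VC(H)\ge m+2$. No assumption on $K$ is needed.

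Campbell et al.\ also proved that classes with isomorphic contradiction graphs at every order have the same realizable samples of each length, up to renaming points and flipping labels~\cite[Theorems~5.1 and~5.2]{CIR}. Our second result concerns the corresponding question for homomorphisms.

\begin{problem}\label{prob:two}
What are the homomorphisms from $G_m(H)$ to $G_m(K)$?
\end{problem}

A map of points, combined with label flips, gives a homomorphism whenever it sends realizable samples to realizable samples. We call such a map a \emph{learning-embedding} and write $H\preceq_mK$ when one exists. We prove that if $H$ is infinite, or just large in terms of $m$, then every homomorphism is induced by a unique learning-embedding. In particular,
\[
G_m(H)\to G_m(K)\qquad\Longleftrightarrow\qquad H\preceq_m K.
\]
For infinite classes this recovers the reconstruction theorems of~\cite{CIR}. It also shows that VC dimension, Littlestone dimension, and the entire growth function are monotone under homomorphisms. Both of our theorems need the homomorphism only on samples without repeated points. Unlike the theorems of~\cite{CIR}, they exclude small finite classes. Figure~\ref{fig:summary} shows that this is unavoidable and that our bounds are close to optimal.

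\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\textbf{Conclusion} & \textbf{Holds when} & \textbf{Can fail when}\\ \hline
$\VC\ge m$ is preserved (Theorem~\ref{thm:vc}) & $|H|\ge 3^{m+1}$ & $|H|=\Omega(3^m/\sqrt m)$\\
$\VC\ge m$ is preserved (Theorem~\ref{thm:vc}) & $\VC(H)\ge m+2$ & $\VC(H)=m+1$\\
$H\preceq_m K$ (Theorem~\ref{thm:rigid}) & $\log_2|H|\ge 75m^32^m$ & $\log_2|H|=\Omega(2^m/m^2)$
\end{tabular}
\caption{Consequences of a homomorphism $G_m(H)\to G_m(K)$. The last column is given by Examples~\ref{ex:three}, \ref{ex:parity}, and~\ref{ex:singletons}.}
\label{fig:summary}
\end{figure}

As an application, we give a forbidden-subgraph characterization of VC dimension. For each $m\ge3$ there is a single finite graph $F_m$ such that an infinite class has VC dimension at least $m$ exactly when its order-$m$ graph contains $F_m$ as a subgraph, not necessarily induced. Thus $F_m$ plays the role for PAC learning that the clique of size $2^m$ plays for approximate private learning.

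Finally, we let the target have an arbitrary order $r$. If $\VC(H)=\infty$ and $G_m(H)\to G_r(K)$, then $\VC(K)\ge\lfloor m/2\rfloor$, however large $r$ is. This bound is attained already at $r=m+1$.

\section{Related work}\label{sec:related}

Finite VC dimension~\cite{VC} characterizes PAC learnability~\cite{BEHW}, and finite Littlestone dimension characterizes online learnability~\cite{Littlestone}. Reductions between learning problems have been studied by Pitt and Warmuth~\cite{PW} and, more recently, by Chornomaz, Moran, and Waknine~\cite{CMW}. Our learning-embeddings are a bounded-length version of the embeddings of concept classes used by Ben-David and Litman~\cite{BL}. All these notions act on individual examples by definition. A homomorphism of contradiction graphs may encode a sample as a whole, and our second theorem says that for large classes this extra freedom gives nothing new.

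In graph theory, the closest analogue is the fact that every endomorphism of a Kneser graph $K(n,k)$ with $n>2k$ comes from a permutation of the ground set; see~\cite{GR}. Contradiction graphs need not have any symmetry, and we argue differently. We use a version of the sunflower argument of Erd\H os and Rado~\cite{ER}. Section~\ref{sec:orders} uses Ramsey's theorem~\cite{Ramsey} and the idea, due to Ca{\l}czy\'nska-Kar{\l}owicz, that intersecting families of bounded rank have bounded kernels; see~\cite{AF}.

Our starting point is the work of Alon et al.~\cite{AMSY} and Campbell et al.~\cite{CIR}. From the latter we take duplicate-free graphs, interesting points, the description of cliques as subcube packings, and the idea of isolating an example by padding it with fresh points. The new difficulty is that a homomorphism need not send fresh points to fresh points. Most of our work goes into showing that there are points for which it does.

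\section{Definitions and preliminaries}\label{sec:defs}

\subsubsection*{Learning theory}

Throughout, $H\subseteq\bits^X$ and $K\subseteq\bits^Y$ are nonempty classes on nonempty domains. An \emph{example} is a pair $e=(x,b)$ with $b\in\bits$, and its negation is $\bar e=(x,1-b)$. A \emph{sample} $S$ is a finite sequence of examples, and $\supp(S)$ is the set of its points. A sample or set of examples is \emph{$H$-realizable} if some $h\in H$ agrees with all of it.

A finite set is \emph{shattered} if all its labelings are realizable, and $\VC(H)$ is the supremum of the sizes of shattered sets. The \emph{growth function} $\Pi_H(m)$ is the largest number of realizable labelings of a set of at most $m$ points. A \emph{mistake tree} is a complete binary decision tree that queries points of $X$. It is shattered if the sample along each branch is realizable, and $\Ldim(H)$ is the supremum of the depths of shattered trees.

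\begin{definition}[Contradiction graphs~\cite{AMSY,CIR}]
The vertices of $G_m(H)$ are the $H$-realizable samples of length $m$. Vertices $S,T$ are adjacent if $e\in S$ and $\bar e\in T$ for some $e$. The \emph{duplicate-free} graph $G_m^{\df}(H)$ is induced by the samples with $m$ distinct points.
\end{definition}

We view a realizable labeling of $m$ points as a vertex of $G_m^{\df}(H)$ by listing it in any fixed order. Exchanging the two labels of a point in all concepts changes neither these graphs nor the parameters above, and we do so freely.

\begin{definition}
A point is \emph{interesting} for $H$ if both of its labels are realizable, and $\Int(H)$ is the set of such points. Examples over these points are also called interesting. A set $Z\subseteq\Int(H)$ is \emph{separated} if, for all distinct $z,z'\in Z$, some concept gives $z,z'$ equal labels and some concept gives them different labels.
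\end{definition}

Given a maximal separated set, every other point is constant on $H$, or copies a point of the set, or copies its negation. Concepts are therefore determined by their restrictions to such a set. In particular, a class with more than $2^t$ concepts has a separated set of size $t+1$.

\begin{definition}[Learning-embedding]
A \emph{learning-embedding of order $m$} from $H$ to $K$ is a map
\[
\theta:\Int(H)\times\bits\longrightarrow Y\times\bits,
\qquad \theta(\bar e)=\overline{\theta(e)},
\]
that sends every $H$-realizable set of at most $m$ interesting examples to a $K$-realizable set. We write $H\preceq_mK$ if one exists.
\end{definition}

Such a map has the form $\theta(x,b)=(\pi(x),b\oplus\epsilon(x))$. For $m\ge2$, the map $\pi$ sends separated sets injectively to separated sets, since the images of two separated points again receive both equal and different labels.

\subsubsection*{Boolean hypercubes}

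Let $\Omega=\bits^Y$, with the uniform product measure $\mu$. A \emph{subcube} of codimension $k$ is obtained by \emph{fixing} $k$ coordinates and leaving the others \emph{free}; it has measure $2^{-k}$. We write $[y=b]$ for the half-cube $\{\omega:\omega(y)=b\}$. We only measure sets that depend on finitely many coordinates, so an inclusion between sets of equal measure is an equality.

A vertex of $G_m(K)$ defines a subcube of codimension at most $m$, and two vertices are adjacent exactly when their subcubes are disjoint. Hence cliques have at most $2^m$ vertices, and a clique of size $2^m$ partitions $\Omega$ into subcubes of codimension exactly $m$; see~\cite[Appendix~A.1]{CIR}.

\subsubsection*{Graph theory}

A \emph{homomorphism} $f:G\to G'$ is a map of vertices that preserves adjacency. When the target is $G_m(K)$, we write $Q(S)$ for the subcube defined by $f(S)$. Thus $\mu(Q(S))\ge2^{-m}$, and contradicting samples have disjoint subcubes.

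\begin{proposition}\label{prop:easy}
If $H\preceq_mK$, then $G_m(H)\to G_m(K)$ and $\Pi_H(m)\le\Pi_K(m)$. Moreover, each of the predicates $\VC\ge m$ and $\Ldim\ge m$ passes from $H$ to $K$.
\end{proposition}

\begin{proof}
A vertex with no interesting example is isolated and may be sent anywhere. In any other vertex, replace the uninteresting entries by copies of an interesting entry and apply $\theta$ entrywise. This preserves contradictions.

Next, $\theta$ sends distinct realizable labelings of at most $m$ interesting points to distinct realizable labelings of their images. This gives the claims about $\Pi$ and $\VC$. Finally, every point in a shattered tree is interesting, so $\theta$ carries a shattered tree of depth $m$ to another such tree.
\end{proof}

\section{Images of shattered cliques}\label{sec:vc}

In this section we answer Problem~\ref{prob:one}. The case $m=1$ is immediate, since $\VC(H)\ge1$ just says that $G_1(H)$ has an edge.

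\begin{theorem}\label{thm:vc}
Let $m\ge2$ and suppose that $G_m^{\df}(H)\to G_m(K)$. Then $\VC(K)\ge m$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\VC(H)\ge m$ and $|H|\ge3^{m+1}$;
\item $\VC(H)\ge m+2$.
\end{enumerate}
\end{theorem}

The labelings of a shattered $m$-set form a clique, whose image partitions $\Omega$ into $2^m$ subcubes. We want all these subcubes to fix the same coordinates. We will show that a labeling with more than $2^{j+1}$ extensions in $H$ forces this throughout the Hamming ball of radius $j$ around it. The argument starts from a simple geometric fact.

\begin{lemma}\label{lem:split}
Let $\{C,C'\}$ and $\{D,D'\}$ be different partitions of a set $U\subseteq\Omega$ into two subcubes of codimension $m$. Then $U$ is a subcube, and the two partitions halve it along different coordinates.
\end{lemma}

\begin{proof}
If $C\cap D$ were empty, then $C\subseteq D'$, so $C=D'$ and the partitions would agree. By symmetry, each of $C,C'$ meets each of $D,D'$. Thus $D,D'$ cut each of $C,C'$ into two proper subcubes, which must be halves. Describe a subcube by the $m$ examples defining it. Then each of $C,C'$ shares exactly $m-1$ examples with each of $D,D'$.

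Choose an example $e$ of $C$ such that $\bar e$ is an example of $C'$. Since $D$ meets both $C$ and $C'$, it uses neither $e$ nor $\bar e$. It therefore uses the other $m-1$ examples of $C$ and the other $m-1$ examples of $C'$. The same holds for $D'$. As $D$ and $D'$ share at most $m-1$ examples, these two lists coincide. They define the subcube $U$, which $D,D'$ halve along a coordinate other than that of $e$.
\end{proof}

Fix $m\ge2$, a homomorphism $f:G_m^{\df}(H)\to G_m(K)$, and a shattered set $R=\{x_1,\ldots,x_m\}$. For $B\subseteq[m]$, let $S_B$ be the labeling of $R$ that gives $x_i$ the label $1$ exactly when $i\in B$. Let $H_B$ be the set of concepts agreeing with $S_B$. The \emph{cells} $C_B=Q(S_B)$ partition $\Omega$ and have codimension $m$.

The next two lemmas concern $L=H_\emptyset$. After flipping labels on $R$, they apply equally to any $H_B$. Put
\[
U_B=\bigcup_{B'\subseteq B}C_{B'}.
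\]
If $p$ is an $L$-realizable labeling of $|B|$ points outside $R$, then $p$ together with the examples $(x_i,0)$, $i\notin B$, forms a vertex $S$. We write $Q(B,p)$ for $Q(S)$. This vertex contradicts $S_{B'}$ whenever $B'\not\subseteq B$, so
\[
Q(B,p)\subseteq U_B.
\]
When $B=\{i\}$ and $p$ is the single example $(z,b)$, we abbreviate $Q(B,p)$ to $Q_i(z,b)$.

\begin{lemma}\label{lem:first}
Let $Z$ be separated for $L$. After flipping labels on $Z$, we can assign to each $z\in Z$ a symbol $y_z\in Y\cup\{*\}$ so that the following hold for all $i\in[m]$.
\begin{enumerate}[label=(\roman*)]
\item If $y_z=*$, then $Q_i(z,0)=C_\emptyset$ and $Q_i(z,1)=C_{\{i\}}$.
\item If $y_z\in Y$, then $y_z$ is free in $C_\emptyset$, the set $U_{\{i\}}$ is a subcube, and $Q_i(z,b)=U_{\{i\}}\cap[y_z=b]$.
\end{enumerate}
Moreover, $z\mapsto y_z$ is injective if $L$ shatters $Z$ or if $|Z|\ge3$.
\end{lemma}

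\begin{proof}
The set $Z$ misses $R$, on which $L$ is constant. The subcubes $Q_i(z,0)$ and $Q_i(z,1)$ are disjoint subsets of $U_{\{i\}}$. By measure, they partition it and have codimension $m$. By Lemma~\ref{lem:split}, either they are $C_\emptyset,C_{\{i\}}$ in some order, or $U_{\{i\}}$ is a subcube which they halve along a coordinate that is free in $C_\emptyset$.

Since $Q_i(z,b)$ is disjoint from $Q_{i'}(z,1-b)$, the set $C_\emptyset\cap Q_i(z,b)$ does not depend on $i$. These sets determine which alternative holds, as well as the coordinate and the order of the two halves. This proves (i) and (ii).

Suppose that $y_z=y_{z'}$ with $z\ne z'$. Let $p$ be any $L$-realizable labeling of $\{z,z'\}$ with $p(z)\ne p(z')$; one exists by separation. We have $Q_i(z,b)=Q_i(z',b)$, and $p$ contradicts one of $(z,b),(z',b)$ for each $b$. Hence $Q(\{1,2\},p)$ misses $U_{\{1\}}\cup U_{\{2\}}$, and so
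\begin{equation}\label{eq:top}
Q(\{1,2\},p)=C_{\{1,2\}}.
\end{equation}
Consequently, no two labelings arising in this way contradict each other. This is impossible if $L$ shatters $\{z,z'\}$. It also shows that no three points share a symbol, since the three labelings would give them pairwise different bits.

Now suppose that $Z$ has a third point $u$, so that $y_u\ne y_z$. One of $y_u,y_z$ lies in $Y$. Hence $U_{\{1\}}$ and $U_{\{2\}}$ are subcubes, obtained from $C_\emptyset$ by freeing two different coordinates. A subcube inside their union must fix one of these two coordinates as $C_\emptyset$ does, so it lies inside one of them.

Choose an $L$-realizable labeling $q$ of $\{z,u\}$ with $q(z)\ne p(z)$. By~\eqref{eq:top}, the subcube $Q(\{1,2\},q)$ misses $C_{\{1,2\}}$, so it lies in $U_{\{i\}}$ for some $i\in\{1,2\}$. It also misses $Q_i(z,1-q(z))$ and $Q_i(u,1-q(u))$, which are halves of $U_{\{i\}}$ along different coordinates. Its measure is then at most $2^{-m-1}$, a contradiction.
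\end{proof}

We now propagate this structure outward from $C_\emptyset$.

\begin{lemma}\label{lem:ball}
Let $1\le j\le m$ and suppose that $|L|>2^{j+1}$. The coordinates fixed by $C_\emptyset$ can be listed as $y_1,\ldots,y_m$ so that, whenever $|B|\le j$, the cell $C_B$ is obtained from $C_\emptyset$ by flipping the coordinates $y_i$ with $i\in B$.
\end{lemma}

\begin{proof}
The class $L$ has a separated set of size $j+2\ge3$. By Lemma~\ref{lem:first}, this set contains a set $Z$ of $j+1$ points whose symbols $y_z$ are distinct elements of $Y$. Each $U_{\{i\}}$ is therefore a subcube, obtained from $C_\emptyset$ by freeing a coordinate $y_i$. The $y_i$ are distinct because the cells are, and they differ from all the $y_z$.

Flip labels on $Y$ so that $C_\emptyset$ fixes every $y_i$ to $0$. Call $\{i\in[m]:\omega(y_i)=1\}$ the \emph{pattern} of $\omega\in\Omega$, and let $D_B$ be the set of points with pattern $B$. For a labeling $p$ of $|B|$ points of $Z$, put
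\[
D(B,p)=\bigcap_{i\notin B}[y_i=0]\ \cap\bigcap_{z\in\supp(p)}[y_z=p(z)].
\]
We prove by induction on $k=|B|\le j$ that
\begin{equation}\label{eq:ind}
C_B=D_B\qquad\text{and}\qquad Q(B,p)=D(B,p)
\end{equation}
for all such $p$ that are $L$-realizable. The cases $k\le1$ have just been established, so let $k\ge2$.

\medskip\noindent\emph{Step 1: each $Q(B,p)$ equals $C_B$ or $D(B,p)$.}
Suppose that $Q=Q(B,p)$ differs from $C_B$. By measure, $Q\not\subseteq C_B$, so $C_B$ covers at most half of $Q$. Since $Q\subseteq U_B$, the induction hypothesis gives:
\begin{equation}\label{eq:half}
\text{on at least half of $Q$, the pattern is a proper subset of $B$.}
\end{equation}
Define
\[
A=\{i\in[m]:Q\text{ fixes }y_i\text{ to }1\},
\qquad
M=\{i\in[m]\setminus B:y_i\text{ is free in }Q\}.
\]
By~\eqref{eq:half}, $A\subsetneq B$ and $|M|\le1$. The subcube $Q$ fixes the $m-k-|M|$ coordinates $y_i$ with $i\notin B\cup M$, and the $|A|$ coordinates with $i\in A$. Hence
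\begin{equation}\label{eq:budget}
Q\text{ fixes at most }k+|M|-|A|\text{ further coordinates.}
\end{equation}

We claim that $Q$ fixes $y_z$ to $p(z)$ for each $z\in\supp(p)$. Suppose this fails for $z$. Let $A'=A$ if $A\ne\emptyset$, and otherwise let $A'$ be a singleton in $B$. Then $1\le|A'|<k$. Since $|Z|\ge k+1$, by~\eqref{eq:budget} we can choose $|A'|-1$ points $u\in Z\setminus\{z\}$ with $y_u$ free in $Q$. Let $q$ be an $L$-realizable labeling of these points and $z$, with $q(z)\ne p(z)$. No coordinate is fixed to opposite values by $Q$ and $D(A',q)$, so these subcubes intersect. But $D(A',q)=Q(A',q)$ by induction, and $q$ contradicts $p$. This proves the claim.

The claim accounts for $k$ of the coordinates in~\eqref{eq:budget}, so $|A|\le|M|$. Suppose that $M=\{i\}$. If $A=\emptyset$, then $Q$ meets $D_{\{i\}}=C_{\{i\}}$, contrary to $Q\subseteq U_B$. If $|A|=1$, then all fixed coordinates of $Q$ have been accounted for. The pattern is then a proper subset of $B$ on a fraction $\frac12(1-2^{1-k})$ of $Q$, contrary to~\eqref{eq:half}. Thus $M=A=\emptyset$, and $Q=D(B,p)$.

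\medskip\noindent\emph{Step 2: proof of~\eqref{eq:ind}.}
Every $k$-subset of $Z$ has two different $L$-realizable labelings. Their subcubes are disjoint, so by Step~1 one of them, say $p$, satisfies $Q(B,p)=D(B,p)$. The set $D_B\cap D(B,p)$ then lies in $U_B$ and misses all cells $C_{B'}$ with $B'\subsetneq B$. Hence it lies in $C_B$.

It follows that every example defining $C_B$ either is one of those defining $D_B$, or lies over some $y_z$ with $z\in\supp(p)$. The $k$-subset was arbitrary and $|Z|>k$, so the second possibility never occurs. Therefore $C_B=D_B$.

Finally, suppose that $Q(B,p)=C_B$ for some $p$. Let $p'$ be a different $L$-realizable labeling of the same points. Then $Q(B,p')$ misses $C_B$, so it equals $D(B,p')$ by Step~1. But $D(B,p')$ meets $D_B=C_B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Choose a shattered $m$-set $R$. In case (ii), choose it inside a shattered set $R\cup\{z,z'\}$ of size $m+2$. Suppose that $\VC(K)<m$. The cells cannot all fix the same $m$ coordinates, since the samples $f(S_B)$ would then shatter them. Hence there are $E,E'\subseteq[m]$ with $|E\triangle E'|=1$ such that $C_E$ and $C_{E'}$ fix different sets of coordinates.

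For (i), put $j(B)=\max\{|B\triangle E|,|B\triangle E'|\}$. Lemma~\ref{lem:ball}, applied with $H_B$ in the role of $L$, shows that $|H_B|\le2^{j(B)+1}$. Exactly $2\binom{m-1}{t}$ sets $B$ have $j(B)=t+1$. Therefore
\[
|H|=\sum_B|H_B|\le2\sum_{t=0}^{m-1}\binom{m-1}{t}2^{t+2}=8\cdot3^{m-1}<3^{m+1},
\]
a contradiction.

For (ii), apply Lemma~\ref{lem:first} to $H_E$, which shatters $\{z,z'\}$. The symbols $y_z,y_{z'}$ differ, so one lies in $Y$. Then $C_E\cup C_{E'}$ is a subcube, and its two halves fix the same coordinates. This is again a contradiction.
\end{proof}

\begin{corollary}
Suppose that $G_m(H)\to G_m(K)$ for all $m\ge1$. Then $\VC(H)\le\VC(K)+2$. If $H$ is infinite, then $\VC(H)\le\VC(K)$.
\end{corollary}

The next two examples show that neither the base $3$ nor the additive constant $2$ in Theorem~\ref{thm:vc} can be lowered.

\begin{example}\label{ex:three}
We describe concepts as sets. Let $m\ge2$ and $s=\lfloor m/3\rfloor$. Take disjoint sets $R=\{x_1,\ldots,x_m\}$ and $Z$, with $|Z|=m-2-s$. Let $H$ consist of all subsets of $R$, together with all subsets of $R\cup Z$ having at most $s$ elements in $R$. Then $\VC(H)\ge m$ and, by Stirling's formula,
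\[
|H|\ge\binom ms2^{m-2-s}=\Omega(3^m/\sqrt m).
\]
Put $R'=R\setminus\{x_1\}$, add a new point $w$, and form $K$ from $H$ by replacing the concept $R$ with $R'\cup\{w\}$. This is the only concept of $K$ with at least $m$ elements, and the only one containing $w$. Hence $\VC(K)<m$.

Define $f$ on a vertex $S$ of $G_m(H)$ by the first rule that applies.
\begin{enumerate}[label=(\alph*)]
\item If $S$ labels a point of $R'$ with $0$, put $f(S)=S$.
\item If $S$ labels a point of $Z$ with $1$, then $S$ is realized by some $h$ with $|h\cap R|\le s$. As (a) does not apply, $|\supp(S)|\le s+1+|Z|<m$. Replace a repeated entry of $S$ by $(x,0)$, where $x\in R'\setminus h$.
\item Otherwise, let $f(S)$ label all of $R'$ with $1$, and label $w$ with $0$ if $(x_1,0)\in S$ and with $1$ if not.
\end{enumerate}
All images are $K$-realizable. Rules (a) and (b) keep every example of $S$, and their images contradict all images from (c) on $R'$. Two samples covered by (c) can only contradict at $x_1$, and then their images contradict at $w$. Thus $G_m(H)\to G_m(K)$.
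\end{example}

\begin{example}\label{ex:parity}
Let $H=\bits^{m+1}$. Color each vertex of $G_m(H)$ by a vector of even weight that agrees with it. This is a proper coloring with $2^m$ colors. The class $K$ of thresholds on $\mathbb N$ shatters a mistake tree of depth $m$, whose branches form a clique of size $2^m$. Hence $G_m(H)\to G_m(K)$, although $\VC(H)=m+1$ and $\VC(K)=1$.
\end{example}

\section{Learning-embeddings from homomorphisms}\label{sec:rigid}

We now answer Problem~\ref{prob:two} for large classes, and in particular for all infinite ones.

\begin{theorem}\label{thm:rigid}
Let $m\ge2$ and $|H|\ge2^{75m^32^m}$. Let $G$ be either $G_m(H)$ or $G_m^{\df}(H)$. For every homomorphism $f:G\to G_m(K)$, there is a unique learning-embedding $\theta$ of order $m$ from $H$ to $K$ such that
\begin{equation}\label{eq:induced}
e\in S\quad\Longrightarrow\quad\theta(e)\in f(S)
\end{equation}
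for all vertices $S$ and all interesting examples $e$.
\end{theorem}

The plan is to find points that always use up an entry of $f(S)$ when they occur in $S$. Padding an example $e$ with $m-1$ such points leaves a single entry of the image to represent $e$. The first step summarizes each example by a clique and extracts a sunflower from the summaries. For $t\ge1$, put
\[
N(m,t)=t(2c^2t)^c,\qquad\text{where }c=m2^{m+1}.
\]

\begin{lemma}\label{lem:petals}
Let $G$ be an induced subgraph of a contradiction graph, and let $f:G\to G_m(K)$ be a homomorphism. Let $W$ be a set of $N(m,t)$ points, each of which occurs with both labels in vertices of $G$. Then there are a set $Z\subseteq W$ of size $t$ and pairwise disjoint sets $P_z\subseteq Y$, $z\in Z$, with the following property. If a vertex $S$ contains $(z,b)$ and $(z',1-b)$ with $z,z'\in Z$, then $\supp(f(S))$ meets $P_z$.
\end{lemma}

\begin{proof}
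For each example $e$ over $W$, choose a clique that is maximal within the nonempty set $\{f(S):e\in S\}$. It has at most $2^m$ vertices, so we may list it, with repetitions, as $T_e^1,\ldots,T_e^{2^m}$. If $\bar e\in S$, then $f(S)$ is adjacent to every $T_e^i$. If $e\in S$, then by maximality $f(S)$ fails to be adjacent to some $T_e^i$.

For $x\in W$, concatenate the lists for $(x,0)$ and $(x,1)$ into a word $w_x$ of $c$ examples. Put $\delta=1/(2c^2t)$, and start with $W'=W$ and $I=\emptyset$. Whenever some example occupies a position $i\notin I$ of $w_x$ for at least $\delta|W'|$ points $x\in W'$, keep only those points and add $i$ to $I$. The process stops after at most $c$ steps. At that time $|W'|\ge\delta^c|W|=t$, and the remaining words agree on $I$.

For $x\in W'$, let $P_x$ be the set of points of $Y$ occurring in $w_x$ at positions outside $I$. If $I=[c]$, these sets are empty, and we let $Z$ be any $t$ points of $W'$. Otherwise they are nonempty, and each $y\in Y$ lies in $P_x$ for fewer than $2c\delta|W'|$ points $x$. Each $P_x$ therefore meets $P_{x'}$ for fewer than $2c^2\delta|W'|=|W'|/t$ points $x'$, including $x$ itself. A greedy choice gives a set $Z$ of $t$ points with pairwise disjoint sets $P_z$.

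Let $S$ contain $(z,b)$ and $(z',1-b)$, and suppose that $\supp(f(S))$ misses $P_z$. The sample $f(S)$ contradicts every $T^i_{(z,1-b)}$, and it must do so at positions of $w_z$ that lie in $I$. Since $w_z$ and $w_{z'}$ agree on $I$, it also contradicts every $T^i_{(z',1-b)}$. This is impossible because $(z',1-b)\in S$.
\end{proof}

We call the sets $P_z$ \emph{petals}. Next we remove the requirement that $S$ contain a second point of $Z$. In the following two lemmas, $m\ge2$, $G$ is $G_m(H)$ or $G_m^{\df}(H)$, and $f:G\to G_m(K)$ is a homomorphism.

\begin{definition}
A set $Z\subseteq X$ is \emph{pinned} by $f$ if there are pairwise disjoint sets $P_z\subseteq Y$, $z\in Z$, again called petals, such that $\supp(f(S))$ meets $P_z$ for every vertex $S$ with $z\in\supp(S)$.
\end{definition}

\begin{lemma}\label{lem:pinned}
If $H$ has a separated set of size $N(m,10m)$, or if $\VC(H)\ge5m$, then $f$ pins a set of size $5m$.
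\end{lemma}

\begin{proof}
In the first case, apply Lemma~\ref{lem:petals} to the separated set, with $t=10m$. Call $z\in Z$ \emph{$b$-poor} if $\{(z,b),(z',1-b)\}$ is realizable for at most $m$ points $z'\in Z$. Any two points of $Z$ receive different labels from some concept. The number $a$ of $b$-poor points therefore satisfies $\binom a2\le am$, so $a\le2m+1$. Thus at least $6m-2\ge5m$ points are neither $0$-poor nor $1$-poor. We show that they form a pinned set.

Let $z$ be such a point and let $(z,b)\in S$. The set $\supp(f(S))$ meets at most $m$ petals. Hence we can find $z'\in Z$ whose petal it misses, and $h\in H$ with $h(z)=1-b$ and $h(z')=b$. Add $m-2$ further points of $Z$ whose petals it misses, and let $T$ be the restriction of $h$ to these $m$ points.

Both labels occur in $T$. By Lemma~\ref{lem:petals}, $\supp(f(T))$ meets the petals of all $m$ points, so it lies in their union. Since $f(S)$ contradicts $f(T)$, their supports intersect, and they can only do so inside $P_z$.

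In the second case, let $W$ be a shattered set of size $5m$. For $x\in W$, let $E_{x,b}$ be the union of the subcubes $Q(S)$ with $(x,b)\in S$. The sets $E_{x,0}$ and $E_{x,1}$ are disjoint. For any $m$-set $R\subseteq W$ containing $x$, we have $|H_\emptyset|\ge2^{4m}$, so Lemma~\ref{lem:ball} applies with $j=m$. It shows that $E_{x,0}$ and $E_{x,1}$ contain, and hence equal, the two half-cubes along some coordinate $y(x)$. This coordinate is independent of $R$, and it lies in $\supp(f(S))$ whenever $x\in\supp(S)$. Any two points of $W$ lie in a common $R$, so their coordinates differ. Take $P_x=\{y(x)\}$.
\end{proof}

A pinned set of this size controls $f$ on every interesting example.

\begin{lemma}\label{lem:extend}
If $f$ pins a set of size $5m$, then there is a unique learning-embedding of order $m$ satisfying~\eqref{eq:induced}.
\end{lemma}

\begin{proof}
Fix $x\in\Int(H)$. For $b\in\bits$, choose $h_b\in H$ with $h_b(x)=b$ and a vertex $T_b$ containing $(x,b)$. Put
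\[
J=\supp(f(T_0))\cup\supp(f(T_1)),
\]
so that $|J|\le2m$. Remove from the pinned set the point $x$ and all points whose petals meet $J$. The remaining set $Z$ has at least $3m-1$ points.

For an $(m-1)$-subset $A\subseteq Z$, let $S_b(A)$ be the restriction of $h_b$ to $A\cup\{x\}$. The support of $f(S_b(A))$ meets each $P_z$ with $z\in A$. It also meets $J$, since $f(S_b(A))$ contradicts $f(T_{1-b})$. These $m$ sets are disjoint. Hence $f(S_b(A))$ has exactly one entry over each of them, and no other entries. Let $e_b(A)$ be its entry over $J$.

If $A$ and $A'$ are disjoint, then $f(S_0(A))$ and $f(S_1(A'))$ can only contradict over $J$, so $e_0(A)=\overline{e_1(A')}$. Any two $(m-1)$-subsets of $Z$ are disjoint from a common third one. Therefore $e_b(A)$ does not depend on $A$. Call it $\theta(x,b)$; then $\theta(x,0)=\overline{\theta(x,1)}$.

Let $S$ be any vertex containing $(x,b)$. Since $|Z|\ge2m-1$, we can choose $A$ whose petals all miss $\supp(f(S))$. Then $f(S)$ can contradict $f(S_{1-b}(A))$ only at the entry $\theta(x,1-b)$. Hence $\theta(x,b)\in f(S)$, proving~\eqref{eq:induced}.

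Every realizable set of at most $m$ interesting examples extends to a duplicate-free vertex, so~\eqref{eq:induced} shows that $\theta$ is a learning-embedding. It is unique because, for disjoint $A$ and $A'$, the only example common to $f(S_b(A))$ and $f(S_b(A'))$ is $\theta(x,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
By Lemma~\ref{lem:extend}, it suffices to verify one of the hypotheses of Lemma~\ref{lem:pinned}. For $m\ge2$ we have $80m^34^m\le2^{7m}$, and hence
\[
N(m,10m)=10m\,(80m^34^m)^{m2^{m+1}}\le2^{15m^22^m}.
\]
Suppose that both hypotheses fail. Then a maximal separated set has $n<N(m,10m)$ points, and restriction to it is injective on $H$. By the Sauer--Shelah lemma~\cite{Sauer,Shelah}, a class of VC dimension at most $d$ on $n$ points has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ concepts. Thus $|H|\le(n+1)^{5m-1}<2^{75m^32^m}$, a contradiction.
\end{proof}

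\begin{corollary}\label{cor:equiv}
If $H$ is infinite and $m\ge2$, then
\[
G_m(H)\to G_m(K)\quad\Longleftrightarrow\quad
G^{\df}_m(H)\to G_m(K)\quad\Longleftrightarrow\quad H\preceq_mK.
\]
If these conditions hold for infinitely many $m$, then $\VC(H)\le\VC(K)$, $\Ldim(H)\le\Ldim(K)$, and $\Pi_H\le\Pi_K$ pointwise.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:rigid} with Proposition~\ref{prop:easy}, noting that a learning-embedding of order $m$ is also one of every smaller order.
\end{proof}

To recover the earlier reconstruction theorems for infinite $H$, let $f$ be an isomorphism of the ordinary or the duplicate-free graphs. Its learning-embedding preserves separated sets, so $K$ is infinite and Theorem~\ref{thm:rigid} also applies to $f^{-1}$. By uniqueness, the two embeddings are mutually inverse. This gives the signed bijection of interesting points in~\cite[Lemma~5.7]{CIR}, and the other points are counted by the isolated vertices of $G_1$. The same argument works for duplicate-free graphs on finite domains, provided both classes meet the size bound.

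The doubly exponential size bound cannot be avoided.

\begin{example}\label{ex:singletons}
Let $H$ be the class of singletons on $n=\lfloor\frac13\exp(2^m/(3m^2))\rfloor$ points, with $m$ large enough that $n>m\ge2$. We color $G_m(H)$ using the standard random construction of cover-free families. Draw $2^m$ functions independently, each labeling every point independently with $1$ with probability $1/m$. A realizable sample labels at most one point with $1$. It therefore agrees with a given function with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{3m}$. The probability that some vertex agrees with none of the functions is at most
\[
(2n)^m\exp\bigl(-2^m/(3m)\bigr)<1.
\]
Hence $G_m(H)$ is $2^m$-colorable, and $G_m(H)\to G_m(K)$ for $K=\bits^m$. However, $H\not\preceq_mK$, because the $n$ points of $H$ are separated and $K$ has only $m$ points.
\end{example}

Thus the least threshold $n_m$ on $|H|$ for which Theorem~\ref{thm:rigid} holds satisfies $\log_2\log_2n_m=m+O(\log m)$.

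\subsection{Characterizing VC dimension by one subgraph}\label{sec:subgraph}

The cube-trace cliques of~\cite{CIR} characterize VC dimension through a condition on all vertices of $G_m(H)$. For infinite classes, Lemma~\ref{lem:petals} lets us replace that condition by the presence of a fixed finite set of edges.

\begin{definition}
Let $m\ge3$ and $n=m+N(m,m2^m+m)$. The vertices of $F_m$ are all labelings of $[m]$, together with all labelings of $m$-subsets of $[n]$ that are $0$ except possibly at their largest point. Two vertices are adjacent if they contradict.
\end{definition}

\begin{theorem}\label{thm:subgraph}
For $m\ge3$ and an infinite class $K$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\VC(K)\ge m$.
\item $G_m(K)$ has a subgraph isomorphic to $F_m$.
\item $F_m\to G_m(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $K$ shatters $y_1,\ldots,y_m$. Some infinite subclass $L_m$ agrees on these points. For $i=m+1,\ldots,n$, choose a point $y_i$ that is interesting for $L_{i-1}$, and an infinite subclass $L_i\subseteq L_{i-1}$ that agrees on $y_i$. The points $y_1,\ldots,y_n$ are distinct. Flip labels so that $L_n$ vanishes on all of them. Then $i\mapsto y_i$ turns every vertex of $F_m$ into a realizable sample. This proves that (i) implies (ii), and (ii) clearly implies (iii).

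Let $f:F_m\to G_m(K)$. As in Section~\ref{sec:vc}, the labelings $S_B$ of $[m]$ give cells $C_B$ that partition $\Omega$. Let $J$ be the set of coordinates fixed by at least one cell, so that $|J|\le m2^m$. Apply Lemma~\ref{lem:petals} with $W=[n]\setminus[m]$ and $t=m2^m+m$. Choose $m-1$ points of $Z$ whose petals miss $J$.

For $i\in[m]$, let $T_i$ be the vertex supported on $i$ and these points, with label $1$ at its largest point. Since $m-1\ge2$, both labels occur on the chosen points of $Z$. Hence $f(T_i)$ has an entry over each of their petals, and at most one entry over $J$.

Now $f(T_i)$ contradicts $f(S_B)$ for every $B$ containing $i$, and it must do so at that one entry. These $2^{m-1}$ cells therefore lie in a common half-cube, which they fill. The other cells lie in the opposite half. Thus some coordinate occurs in every $f(S_B)$, with a label that records whether $i\in B$. The $m$ coordinates obtained in this way receive all $2^m$ labelings, so they are distinct and shattered by $K$.
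\end{proof}

\section{Homomorphisms between different orders}\label{sec:orders}

So far we have used the fact that $f(S)$ has no more entries than $S$. One extra entry is enough to halve the VC dimension guaranteed by a homomorphism. For classes of infinite VC dimension, further entries do not lower it any more.

\begin{theorem}\label{thm:orders}
Let $m\ge2$ and $k=\lfloor m/2\rfloor$.
\begin{enumerate}[label=(\roman*)]
\item For every $r\ge1$ there is an $n$ such that $\VC(H)\ge n$ and $G_m(H)\to G_r(K)$ imply $\VC(K)\ge k$.
\item For every $H$ there is a class $K$ with $\VC(K)\le k$ such that $G_m(H)\to G_r(K)$ for all $r>m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Repeating the last entry gives a homomorphism from each order to the next. We may therefore assume that $m=2k$ in (i) and that $r=m+1$ in (ii).

For (i), identify a shattered set with $[n]$, and restrict the homomorphism $f$ to samples over $[n]$. Fix $x\in[n]$. Call a set of examples a \emph{blocker} if it contradicts $f(T)$ for every $T$ containing $(x,1)$. Every minimal blocker can be built by repeatedly taking the first $f(T)$ not yet contradicted and adding the negation of one of its $r$ entries. Hence there are at most $r^r$ minimal blockers of size at most $r$. List their examples, with repetitions, as $e_{x,1},\ldots,e_{x,\ell}$, where $\ell=r^{r+1}$. Every $f(S)$ with $(x,0)\in S$ contains such a blocker. Therefore
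\begin{equation}\label{eq:kernel}
(x,0)\in S,\ (x,1)\in T
\quad\Longrightarrow\quad
e_{x,j}\in f(S)\text{ and }\bar e_{x,j}\in f(T)\text{ for some }j\le\ell.
\end{equation}

To each set $\{x_1<\cdots<x_{2k}\}\subseteq[n]$, associate the alternating sample
\[
S=\bigl((x_1,0),(x_2,1),\ldots,(x_{2k-1},0),(x_{2k},1)\bigr).
\]
Color the set by recording, for each $a\le2k$ and $j\le\ell$, whether $f(S)$ contains $e_{x_a,j}$, its negation, or neither. There are at most $3^{2k\ell}$ colors. By Ramsey's theorem~\cite{Ramsey}, if $n$ is large in terms of $k$ and $r$, there are $3k$ points
\[
u_1<v_1<w_1<\cdots<u_k<v_k<w_k
\]
all of whose $2k$-subsets have the same color.

For $\sigma\in\bits^k$, let $T_\sigma$ be the alternating sample that uses $v_i,w_i$ when $\sigma_i=0$ and $u_i,v_i$ when $\sigma_i=1$. It contains $(v_i,\sigma_i)$ in position $2i-1+\sigma_i$. Applying~\eqref{eq:kernel} to $v_i$ gives an example $e_i=e_{v_i,j}$ with $e_i\in f(T_{0\cdots0})$ and $\bar e_i\in f(T_{1\cdots1})$. Since the colors agree, $f(T_\sigma)$ contains $e_i$ whenever $\sigma_i=0$ and $\bar e_i$ whenever $\sigma_i=1$. The points of $e_1,\ldots,e_k$ are therefore distinct and shattered by $K$.

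For (ii), let $Y$ consist of a point $\star$ and two disjoint copies $X_0,X_1$ of $X$. Let $K$ contain each function $g$ that, for $b=g(\star)$, vanishes on $X_{1-b}$ and has at most $k$ ones on $X_b$. No pair of points from two different parts of $Y$ is shattered, so $\VC(K)\le k$.

Given a vertex $S$ of $G_m(H)$, choose a most frequent label $b$ among its entries. Move each entry to the copy $X_b$, add $b$ to its label modulo $2$, and append $(\star,b)$. The result has at most $k$ ones on $X_b$, so it is a vertex of $G_{m+1}(K)$. If two contradicting samples use different values of $b$, their images contradict at $\star$. If they use the same value, their images contradict on $X_b$.
\end{proof}

This gives a further strengthening of the answer to the question of Alon et al., with no condition on sizes or on the relation between the orders.

\begin{corollary}
Suppose that for every $m$ there is an $r$ with $G_m(H)\to G_r(K)$. If $\VC(K)$ is finite, then so is $\VC(H)$.
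\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:orders}(i) with $m=2\VC(K)+2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For infinite classes, preserving contradictions between samples of a fixed length forces a map to act one example at a time. As a result, the characterization of PAC learnability by contradiction graphs has the same monotone form as the clique characterization of private learnability.

Several quantitative questions remain. A factor $O(\sqrt m)$ separates Theorem~\ref{thm:vc} from Example~\ref{ex:three}. The graph $F_m$ has doubly exponential size, and we do not know the size of the smallest graph that could replace it. The bound on $n$ in Theorem~\ref{thm:orders} comes from Ramsey's theorem, and its true growth is open.

The proof of Theorem~\ref{thm:rigid} also uses the fact that concepts are total, so that any realizable example can be padded with any chosen points. It would be interesting to determine which partial concept classes have the same rigidity.

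\end{document}
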